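# Optimal probabilistic limitations of shallow networks on finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the largest fraction of functions on a domain of size $m$ that shallow networks can compute with units from a dictionary of size $k$ and output weights of $l_1$-norm at most $b$. For $b$ bounded away from 1 and $m\le k\le me^{m/\ln m}$, the fraction is at most $[(b^2-1)(W^{2/m}-1)]^{m/2}$, where $W$ is a constant multiple of $k/(m\sqrt{\ln(ek/m)})$. A construction shows that this is optimal up to the constant multiple and a factor of two. For dictionaries of exponential size, the exact exponential rate is obtained. The optimal bound is the product of a term coming from spherical caps and a term coming from volumes of polytopes, and neither of these two classical methods yields it alone.

**Keywords** Shallow networks · Variational norms · Finite dictionaries · Large deviations · Entropy · Random polytopes

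## 1 Introduction

Shallow networks of many types can represent every function on a finite domain, but they may need many units or large output weights. Both costs are reflected in the $l_1$-norm of the output weights. Its minimum over all representations of $f$ by units from a dictionary $G$ is the variation $\|f\|_G$ [2, 12].

Let $p(m,k,b)$ be the supremum, over dictionaries of at most $k$ normalized units, of the probability that a uniformly random normalized function on $m$ points has variation at most $b$. By summing measures of spherical caps, Kůrková [13, Theorem 4] obtained the bound
$$p(m,k,b)\le 2k\,e^{-m/(2b^2)}.\tag{1}$$
Related estimates are known for binary classification [15] and in terms of covering numbers of dictionaries [14].

A second estimate comes from convex geometry. Following Elekes [7], the volume of the convex hull of a given number of unit vectors was bounded by Bárány and Füredi [1], Carl and Pajor [4], and Gluskin [9]. Their results imply
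$$p(m,k,b)\le \big(Cb^2\ln(ek/m)/m\big)^{m/2},\qquad k\ge m.\tag{2}$$
Volume estimates for very large $k$ are surveyed in [18]. For Gaussian dictionaries, precise asymptotics of the mean variation were recently given by Kur and Pathak [11]. To our knowledge, the available bounds on $p(m,k,b)$ all come from caps or from volumes.

Here we derive the optimal form of (1). Put
$$\Lambda:=\frac{k}{m\sqrt{\ln(ek/m)}},\qquad \psi(W):=\Big[(b^2-1)\big(W^{2/m}-1\big)\Big]^{m/2}.$$
Let $\Psi(W):=\min\{1,\psi(W)\}$ for $W\ge1$ and $\Psi(W):=0$ for $W<1$. For $b\ge b_0>1$ and $m\le k\le me^{m/\ln m}$, we prove
$$\tfrac12\,\Psi(\Lambda/C)\ \le\ p(m,k,b)\ \le\ \Psi(C\Lambda),\tag{3}$$
where $C$ depends only on $b_0$. For larger $k$, we obtain the same estimate with polynomial factors in $m$ in place of $C$, which still determines the exponential rate.

The relation to the earlier methods is shown by the identity
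$$\psi(W)=W(1-b^{-2})^{m/2}\cdot\big[b^2(1-W^{-2/m})\big]^{m/2}.\tag{4}$$
The first factor has the form of the cap bound. The second is essentially the best that any volume estimate in terms of $m$ and $k$ can give. The two factors are smaller than one in the same range of parameters, and (3) shows that they multiply.

Our proof first finds a part of the unit ball of the variational norm where output weights are spread over about $m$ units. It then estimates the entropy of a unit drawn according to these weights. Drawing a unit in this way is Maurey's idea [17], and barycentric weights are used for this purpose in dual quantization [16]. Integration along a Gaussian channel follows Verdú and Guo [20], and conditioning on its output is a form of Eldan's stochastic localization [6]. The leading term of our entropy estimate has the form of the rate-distortion function in [5].

Section 2 introduces notation and tools. Section 3 deals with the spread of output weights. The upper estimate in (3) is proven in Sect. 4, and dictionaries attaining the lower one are constructed in Sect. 5. Section 6 discusses what remains open.

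## 2 Preliminaries

Let $X\subset\mathbb R^d$ have $m\ge3$ elements. We identify the space $\mathcal F(X)$ of real-valued functions on $X$ with Euclidean $\mathbb R^m$. The uniform probability measure on the sphere $S_r(X)$ of radius $r$ is denoted by $\mu$, and the volume of the unit ball by $\omega_m$. For a finite dictionary $G\subset\mathcal F(X)$,
$$\|f\|_G:=\min\Big\{\sum_{g\in G}|w_g|\ \Big|\ f=\sum_{g\in G}w_g\,g\Big\},$$
with $\|f\|_G=\infty$ outside $\operatorname{span}G$. Thus $\|f\|_G\le b$ exactly when $f/b\in\operatorname{conv}(G\cup-G)$.

We consider $f\in S_r(X)$ and units with $\|g\|\le r$. This inequality is printed reversed in [13, Theorem 4], but an upper bound is needed, since scaling up the units makes variations arbitrarily small. By scaling we may take $r=1$. Normalizing the nonzero units then only decreases variations, so it suffices to treat dictionaries of unit vectors.

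Throughout, $b_0>1$ is fixed, $b\ge b_0$, and $y_0:=1-b_0^{-2}$. The letter $C$ denotes constants, not smaller than 1, which depend only on $b_0$ and may change from line to line.

For $n\ge2$ and $\theta$ uniform on the unit sphere of $\mathbb R^n$, let $s_n(\eta):=\Pr(|\theta_1|\ge\eta)$. Up to absolute constant factors,
$$s_n(\eta)\asymp\frac{(1-\eta^2)^{(n-1)/2}}{\sqrt{1+n\eta^2}},\qquad 0\le\eta\le1.\tag{5}$$
Indeed, $\theta_1$ has density $c_n(1-u^2)^{(n-3)/2}$ with $c_n\asymp\sqrt n$. The substitution $1-u^2=(1-\eta^2)v$ gives
$$s_n(\eta)=\frac{2c_n}{n-1}(1-\eta^2)^{(n-1)/2}\,\mathbb E\big(1-(1-\eta^2)V\big)^{-1/2},$$
where $V$ has density $\frac{n-1}2v^{(n-3)/2}$ on $(0,1)$. The expectation is at most $1/\eta$ and at most its value $(n-1)/(2c_n)$ at $\eta=0$. By Jensen's inequality it is at least $(\eta^2+2/(n+1))^{-1/2}$. This proves (5).

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, with natural logarithms. We use three known facts about a bounded random vector $x\in\mathbb R^m$ with a bounded density.

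- **(E1)** The Gaussian maximum-entropy inequality: for any observation $z$,
$$h(x\mid z)\le\frac m2\ln\Big(\frac{2\pi e}m\,\mathbb E\|x-\mathbb E[x\mid z]\|^2\Big).$$
- **(E2)** The identity of Guo, Shamai and Verdú [10]: if $z_t=\sqrt{mt}\,x+\zeta$ with an independent standard Gaussian vector $\zeta$, then
$$I(x;z_t)=\frac m2\int_0^t\mathbb E\|x-\mathbb E[x\mid z_s]\|^2\,ds.$$
- **(E3)** Talagrand's transportation inequality [19], with the square expanded: the optimal quadratic coupling of $x$ with a standard Gaussian vector $\xi$ satisfies
$$\mathbb E\langle x,\xi\rangle\ge m+h(x)-\frac m2\ln(2\pi e).$$

The following lemma moves factors into the argument of $\psi$.

**Lemma 1** *Let $W>1$ and $K\ge1$. Then $\psi(KW)\ge K\psi(W)$. If $\ln W\le Am/\ln m$, then also $\psi(e^{4A}W)\ge m\,\psi(W)$.*

*Proof* The first claim follows from $(KW)^{2/m}-1\ge K^{2/m}(W^{2/m}-1)$. As $(e^u-1)/u$ is increasing,
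$$\frac{\psi(e^{4A}W)}{\psi(W)}\ge\Big(1+\frac{4A}{\ln W}\Big)^{m/2}\ge\Big(1+\frac{4\ln m}m\Big)^{m/2}\ge m.$$
The last step uses $\ln(1+u)\ge u/2$ on $[0,2]$. □

## 3 Spread of output weights

Let $G$ consist of at most $k$ unit vectors spanning $\mathbb R^m$. Let $v_1,\dots,v_N$, where $N\le2k$, be the vertices of $P:=\operatorname{conv}(G\cup-G)$. Fix a triangulation of $P$ without new vertices. Its barycentric coordinates give representations
$$x=\sum_j\beta_j(x)v_j,\qquad \beta_j(x)\ge0,\qquad\sum_j\beta_j(x)=1,$$
with at most $m+1$ nonzero weights. For $y>0$, put
$$U_y:=\{x\in P\mid 1-\|x\|^2\le y\}.$$
In $U_y$, a few weights may dominate the others. The next proposition shows that this is not typical at a suitably chosen level.

**Proposition 1** *Let $y$ maximize $y^{-m/2}\operatorname{vol}U_y$ over $[y_0,1]$, and let $x$ be uniform in $U_y$. Then*
$$\mathbb E\sum_j\beta_j(x)^2\le\frac8m.$$

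*Proof* The maximum exists by continuity and is positive. Since $U_{y'}=P$ for $y'\ge1$, it is also the maximum over $[y_0,\infty)$.

Let $0<t<1$, $x\in U_y$, and $\beta_j(x)>t$. The point $x':=(x-tv_j)/(1-t)$ lies in the same simplex as $x$, and $\beta_j(x')>0$. The function $1-\|\cdot\|^2$ is concave and vanishes at $v_j$, so $x'\in U_{y/(1-t)}$. Every point has at most $m+1$ positive coordinates. Hence, using maximality in the second step,
$$\sum_j\operatorname{vol}\{x\in U_y\mid\beta_j(x)>t\}\le(m+1)(1-t)^m\operatorname{vol}U_{y/(1-t)}\le(m+1)(1-t)^{m/2}\operatorname{vol}U_y.$$
Therefore
$$\mathbb E\sum_j\beta_j(x)^2\le(m+1)\int_0^12t(1-t)^{m/2}dt=\frac{8(m+1)}{(m+2)(m+4)}\le\frac8m.\qquad\square$$

## 4 Probabilistic lower bounds on variation

The main step is an estimate of the volume of the set selected in Proposition 1.

**Proposition 2** *Let $y$ be as in Proposition 1, and define $a_0$ by $\operatorname{vol}U_y=(2\pi e\,a_0/m)^{m/2}$. Then*
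$$\Big(1+\frac{a_0}y\Big)^{m/2}\sqrt{1+\min\{ma_0,\ m/\ln m\}}\ \le\ C\,\frac km.$$

*Proof* Let $x$ be uniform in $U_y$. Given $x$, choose an index $J$ with probabilities $\beta_j(x)$. Then
$$\mathbb E[v_J\mid x]=x,\qquad\mathbb E\big[\|v_J-x\|^2\mid x\big]=1-\|x\|^2\le y.\tag{6}$$
Let $z_t:=\sqrt{mt}\,x+\zeta$, where $\zeta$ is standard Gaussian and independent of $(x,J)$. Put
$$\bar x_t:=\mathbb E[x\mid z_t],\qquad D(t):=\mathbb E\|x-\bar x_t\|^2,\qquad a(t):=\frac m{2\pi e}\,e^{2h(x\mid z_t)/m}.$$
By (E1) and (E2),
$$a(t)\le D(t)\le1,\qquad a(t)=a_0\exp\Big(-\int_0^tD(s)\,ds\Big).\tag{7}$$
In particular, $a'=-Da\le-a^2$ almost everywhere, so $a(t)$ decreases continuously from $a_0$ to zero. For every $t$,
$$\ln(2k)\ge H(J)=I(J;z_t)+H(J\mid z_t).\tag{8}$$
We estimate the two terms and then choose $t$.

*Step 1: the information term.* Let $\hat x_t:=\mathbb E[x\mid z_t,J]$. As $J$ and $z_t$ are independent given $x$, we have $I(J;z_t)=I(x;z_t)-I(x;z_t\mid J)$. Applying (E2) to both terms gives
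$$I(J;z_t)=\frac m2\int_0^t\mathbb E\|\hat x_s-\bar x_s\|^2\,ds.$$
The vector $v_J-\bar x_s$ is a function of $(z_s,J)$. So by (6),
$$\mathbb E\langle\hat x_s-\bar x_s,v_J-\bar x_s\rangle=\mathbb E\langle x-\bar x_s,v_J-\bar x_s\rangle=D(s),$$
and $\mathbb E\|v_J-\bar x_s\|^2\le y+D(s)$. The Cauchy–Schwarz inequality yields
$$I(J;z_t)\ge\frac m2\int_0^t\frac{D(s)^2}{y+D(s)}\,ds.\tag{9}$$

*Step 2: the conditional entropy.* Fix $t$ and omit it from the notation. With $q:=a/(y+D)$, we claim that
$$H(J\mid z)\ge\ln m-\frac m2\ln(1-q)+\frac12\ln(1+ma)-C.\tag{10}$$

Apply (E3), conditionally on $z$, to $\sqrt{m/a}\,x$. The couplings can be chosen measurably in $z$ [21, Corollary 5.22]. Averaging over $z$, we obtain a standard Gaussian vector $\xi$, independent of $z$, with
$$\mathbb E\langle x,\xi\rangle\ge\sqrt{ma}.$$
We take $\xi$ independent of $J$ given $(x,z)$, so that $\Pr(J=j\mid x,z,\xi)=\beta_j(x)$.

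Let $o$ be the point nearest to $\bar x$ in the ball of radius $1-y/6$ about the origin. Put $d_j:=\|v_j-o\|$, so $d_j\ge y/6$. If $x$ lies in this ball, then $\|x-o\|\le\|x-\bar x\|$. Otherwise $1-\|x\|^2\le y/3$ and
$$\|x-o\|^2-\|x-\bar x\|^2\le4\|o-\bar x\|\le2y/3.$$
In both cases, $1-\|x\|^2+\|x-o\|^2\le y+\|x-\bar x\|^2$. Define
$$T_j:=\frac{\langle v_j-o,\xi\rangle}{d_j},\qquad\gamma_j:=\frac{T_j}{\|\xi\|}.$$
By (6) and the independence of $o$ and $\xi$,
$$\mathbb E\,d_J^2\le y+D,\qquad\mathbb E\,d_JT_J=\mathbb E\langle x-o,\xi\rangle\ge\sqrt{ma}.\tag{11}$$

Given $z$, each $R_j:=s_m(|\gamma_j|)$ is uniform on $(0,1)$. Let $\pi_j:=\Pr(J=j\mid z)$ and $\ln_+:=\max\{\ln,0\}$. Since $\int_0^w\ln^2(w/u)\,du=2w$, we have $\mathbb E[\ln_+^2(m\pi_j/R_j)\mid z]\le2m\pi_j$. By the Cauchy–Schwarz inequality and Proposition 1,
$$\mathbb E\ln\frac{m\pi_J}{R_J}\le\mathbb E\sum_j\beta_j(x)\ln_+\frac{m\pi_j}{R_j}\le\sqrt{\frac8m}\,\sqrt{2m}=4.$$
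As $\mathbb E\ln\pi_J=-H(J\mid z)$, estimate (5) gives
$$H(J\mid z)\ge\ln m-\frac{m-1}2\,\mathbb E\ln(1-\gamma_J^2)+\frac12\,\mathbb E\ln(1+m\gamma_J^2)-C.\tag{12}$$

To bound the two expectations, put
$$\kappa:=\frac{\sqrt{ma}}{y+D},\qquad\Delta:=\mathbb E(T_J-\kappa d_J)^2.$$
Expanding the square and using (11), we get $\mathbb ET_J^2\ge mq+\Delta$. Thus
$$\mathbb E\big[\|\xi\|^2(1-\gamma_J^2)\big]\le m(1-q)-\Delta.$$
Also, $\mathbb E\ln\|\xi\|^2\ge-\ln\mathbb E\|\xi\|^{-2}=\ln(m-2)$. Hence, by Jensen's inequality,
$$\mathbb E\ln(1-\gamma_J^2)\le\ln(1-q)-\frac\Delta m+\ln\frac m{m-2}.\tag{13}$$
For the second expectation, we use
$$1+\kappa^2d_J^2\le2(1+T_J^2)\big(1+(T_J-\kappa d_J)^2\big),\qquad1+T_J^2\le(1+m\gamma_J^2)\Big(1+\frac{\|\xi\|^2}m\Big).$$
Since $\kappa d_J\ge y_0\sqrt{ma}/12$, taking logarithms and applying Jensen's inequality gives
$$\mathbb E\ln(1+m\gamma_J^2)\ge\ln(1+ma)-\ln(1+\Delta)-C.\tag{14}$$
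Now substitute (13) and (14) into (12). The terms containing $\Delta$ contribute at least $\Delta/3-\frac12\ln(1+\Delta)\ge-1$. Moreover, $\frac{m-1}2\ln\frac m{m-2}\le2$. Finally, $1-q\ge y_0/2$ by (7), so the coefficient $(m-1)/2$ of $\ln(1-q)$ can be replaced with $m/2$ at a constant cost. This proves (10).

*Step 3: the choice of $t$.* Define
$$\varepsilon(t):=\frac{D(t)-a(t)}{y+D(t)}\in[0,1),\qquad\Gamma(t):=\int_0^t\frac{y}{y+a(s)}\,\varepsilon(s)D(s)\,ds.$$
Direct calculation shows that
$$\frac D{y+D}=\frac a{y+a}+\frac{y\varepsilon}{y+a},\qquad1-q=\frac y{y+a}\Big(1+\frac{a\varepsilon}y\Big).$$
By the first identity and $a'=-Da$, the integral in (9) equals $\ln\frac{y+a_0}{y+a(t)}+\Gamma(t)$. Using the second identity in (10), we obtain from (8)
$$\ln\frac km\ge\frac m2\ln\Big(1+\frac{a_0}y\Big)+\frac12\ln\big(1+ma(t)\big)+\frac m2\Big(\Gamma(t)-\frac{a(t)\varepsilon(t)}y\Big)-C.\tag{15}$$

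Choose $t_1<t_2$ with
$$a(t_1)=\frac y2\min\Big\{a_0,\frac1{\ln m}\Big\},\qquad a(t_2)=\frac{a(t_1)}e.$$
By (7), $\int_{t_1}^{t_2}D(s)\,ds=1$. We claim that some $t\in[t_1,t_2]$ satisfies
$$\frac{a(t)\varepsilon(t)}y\le\Gamma(t)+\frac1m.\tag{16}$$
Suppose not. On this interval, $y/(y+a)\ge1/2$ and $y/a\ge2\ln m$. Therefore $\Gamma'\ge(\ln m)\,D\,(\Gamma+1/m)$ almost everywhere. Integration gives
$$\Gamma(t_2)+1/m\ge m\big(\Gamma(t_1)+1/m\big)\ge1.$$
Then (16) holds at $t_2$, a contradiction.

For $t$ satisfying (16), the third term in (15) is at least $-1/2$. Since also $a(t)\ge\frac{y_0}{2e}\min\{a_0,1/\ln m\}$, the proposition follows. □

We can now prove the main theorem.

**Theorem 1** *For every $b_0>1$ there is a constant $C$ with the following property. Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m\ge3$, and let $r>0$, $b\ge b_0$, $k\ge m$. Let $G\subset\mathcal F(X)$ have at most $k$ elements, each of norm at most $r$.*

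*(i) If $k\le me^{m/\ln m}$, then*
$$\mu\big(\{f\in S_r(X)\mid\|f\|_G>b\}\big)\ge1-\left[(b^2-1)\left(\Big(\frac{Ck}{m\sqrt{\ln(ek/m)}}\Big)^{2/m}-1\right)\right]^{m/2}.$$

*(ii) For every $k\ge m$, this measure is at least $1-\psi(Ck/\sqrt m)$.*

*Proof* We may assume that $r=1$ and that $G$ consists of unit vectors. Let $\delta:=\mu(\{f\mid\|f\|_G\le b\})$. If $G$ does not span $\mathbb R^m$, then $\delta=0$. Otherwise take $y$ and $a_0$ from Proposition 2, and put
$$W:=(1+a_0/y)^{m/2},\qquad y':=1-\frac{1-1/m}{b^2}\in[y_0,1].$$
If $\|f\|=1$ and $\|f\|_G\le b$, then $uf/b\in U_{y'}$ for all $u\in[\sqrt{1-1/m},1]$. Polar integration and the maximality of $y$ give
$$(1-e^{-1/2})\,\omega_mb^{-m}\delta\le\operatorname{vol}U_{y'}\le\Big(\frac{y'}y\Big)^{m/2}\Big(\frac{2\pi e\,a_0}m\Big)^{m/2}.$$
By Stirling's formula, $(2\pi e/m)^{m/2}\le C\sqrt m\,\omega_m$. Furthermore,
$$(b^2y')^{m/2}=(b^2-1+1/m)^{m/2}\le C(b^2-1)^{m/2}.$$
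Consequently,
$$\delta\le C\sqrt m\,\psi(W).\tag{17}$$
Proposition 2 gives $W\le Ck/m$. So (ii) follows from (17) and the first part of Lemma 1.

For (i), we show that $W\le C\Lambda$. If $W\le\sqrt{k/m}$, this holds because $\ln(ek/m)\le k/m$. Otherwise,
$$ma_0\ge2y_0\ln W\ge y_0\ln(k/m).$$
By assumption also $m/\ln m\ge\ln(k/m)$, so Proposition 2 gives $W\le C\Lambda$.

Finally, $\ln(C\Lambda)\le Am/\ln m$ for some $A$ depending only on $b_0$. The two parts of Lemma 1 therefore absorb the factor $C\sqrt m$ in (17) into a constant factor in the argument of $\psi$. □

A weaker form of the theorem is easier to compare with (1).

**Corollary 1** *Under the assumptions of Theorem 1(i), a uniformly random $f\in S_r(X)$ can be computed by a network with units from $G$ and $\|w\|_1\le b$ with probability at most*
$$\Big(C\Lambda\,e^{-m/(2b^2)}\Big)^{b^2}.$$

*Proof* For $W\ge1$, put $u:=W^{2/m}(1-b^{-2})$. By Bernoulli's inequality,
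$$(b^2-1)(W^{2/m}-1)=1+b^2(u-1)\le u^{b^2}.$$
Take $W=C\Lambda$ and use $1-b^{-2}\le e^{-1/b^2}$. □

Thus the size of the dictionary in (1) can be divided by a quantity of order $m\sqrt{\ln(ek/m)}$, and the resulting bound can be raised to the power $b^2$.

## 5 Construction of dictionaries attaining the bounds

The dictionaries that match Theorem 1 generate prisms over random polytopes. For the base of the prism we need the following consequence of the sampling lemma for linear programs [3, 8].

**Proposition 3** *Let $n\ge2$, $0<\eta<1$, and let $l\ge2n/s_n(\eta)$ be an integer. There is a set $G$ of $l$ unit vectors in $\mathbb R^n$ such that $\|f\|_G\le1/\eta$ on at least half of the unit sphere.*

*Proof* Fix a unit vector $f$. Let $g_1,\dots,g_{l+1}$ be independent uniform unit vectors, and let $G:=\{g_1,\dots,g_l\}$. By duality,
$$\|f\|_G=\max\{\langle f,u\rangle\mid|\langle g_i,u\rangle|\le1,\ i\le l\}.$$
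By general position, almost surely the maximizer $u$ is unique and exactly $n$ constraints are tight. The same holds for the program with all $l+1$ constraints.

If $u$ violates the last constraint, then that constraint is tight at the maximizer of the larger program. By symmetry,
$$\mathbb E\,s_n(1/\|u\|)=\Pr\big(|\langle g_{l+1},u\rangle|>1\big)\le\frac n{l+1}.$$
If $\|f\|_G>1/\eta$, then $\|u\|>1/\eta$, and so $s_n(1/\|u\|)\ge s_n(\eta)$. By Markov's inequality, this has probability at most $1/2$. Averaging over $f$ completes the proof. □

**Theorem 2** *For every $b_0>1$ there is a constant $C$ such that for all $m\ge3$, $k\ge m$ and $b\ge b_0$:*

*(i) if $k\le me^{m/\ln m}$, then $p(m,k,b)\ge\frac12\Psi(\Lambda/C)$;*

*(ii) in all cases, $p(m,k,b)\ge\frac12\Psi\big(k/(Cm^2)\big)$.*

*Proof* Write $p=p(m,k,b)$ and $W_b:=(1-b^{-2})^{-m/2}$, so that $\psi(W_b)=1$. Suppose that
$$1<W\le W_b,\qquad k\ge C_1mW\sqrt{\ln(eW)},\tag{18}$$
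where $C_1\ge1$ is a sufficiently large constant depending on $b_0$. We first show that
$$p\ge\frac{\psi(W)}{C_1\sqrt m},\qquad\text{and}\qquad p\ge\frac12\ \text{ if }W=W_b.\tag{19}$$

Define $\eta\in(0,1)$ by $1-\eta^2=W^{-2/m}$. Then $m\eta^2\le2\ln W$. By (5) and (18), Proposition 3 applies with $l=\lfloor k/2\rfloor$ in both dimensions $m$ and $m-1$. If $W=W_b$, then $\eta=1/b$, and dimension $m$ gives $p\ge1/2$.

For the first claim in (19), let $G'\subset\mathbb R^{m-1}$ be the dictionary from Proposition 3, and let $P':=\operatorname{conv}(G'\cup-G')$. Put
$$L:=W^{2/m}-1=\frac{\eta^2}{1-\eta^2},\qquad\rho_0^2:=\frac{(b^2-1)L}{1+L/m}.$$
As $W\le W_b$, we have $(b^2-1)L\le1$. Hence $\rho_0<1$ and
$$\rho_0^m\ge e^{-L/2}\psi(W)\ge\psi(W)/C.$$
Define
$$\sigma:=\frac{\rho_0}{b\eta},\qquad\tau:=\frac1b\sqrt{1-\rho_0^2(1-1/m)}.$$
Then $b^2(\sigma^2+\tau^2)=1+\rho_0^2(1/L+1/m)=b^2$. So
$$G:=\{(\tau,\pm\sigma g)\mid g\in G'\}$$
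consists of at most $k$ unit vectors, and $\operatorname{conv}(G\cup-G)=[-\tau,\tau]\times\sigma P'$.

Write a uniform unit vector as $f=(f_1,\rho\theta)$, where $\rho=\sqrt{1-f_1^2}$. The vector $\theta$ is uniform on the unit sphere of $\mathbb R^{m-1}$ and independent of $f_1$. The point $f/b$ lies in the prism whenever
$$\eta\theta\in P'\qquad\text{and}\qquad\rho_0\sqrt{1-1/m}\le\rho\le\rho_0.$$
The first event has probability at least $1/2$. The density of $\rho$ is $2c_m\rho^{m-2}/\sqrt{1-\rho^2}$, so the second has probability at least
$$\frac{2c_m}{m-1}\,\rho_0^{m-1}\Big(1-(1-1/m)^{(m-1)/2}\Big)\ge\frac{\rho_0^m}{C\sqrt m}.$$
This proves (19).

To deduce (i), put $W_0:=\Lambda/C$ and $W_1:=C_1e^4W_0$. To deduce (ii), put $W_0:=k/(Cm^2)$ and $W_1:=C_1\sqrt m\,W_0$. We may assume $W_0>1$. In both cases, Lemma 1 gives $\psi(W_1)\ge C_1\sqrt m\,\psi(W_0)$.

If $C$ is large enough, then $W:=\min\{W_1,W_b\}$ satisfies (18). In case (i), this holds because $W\le\Lambda/C_1\le k/m$. In case (ii), it holds because $\ln(eW_b)\le1+\frac m2\ln(1/y_0)$. Now (19) gives $p\ge1/2$ if $W=W_b$, and $p\ge\psi(W_0)$ otherwise. □

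Theorems 1 and 2 together prove (3). They also give one asymptotic formula valid for all rates of growth of $k/m$.

**Corollary 2** *As $m\to\infty$ and $k/m\to\infty$, uniformly in $b\ge b_0$,*
$$p(m,k,b)^{2/m}=(1+o(1))\min\Big\{1,\ (b^2-1)\big((k/m)^{2/m}-1\big)\Big\}.$$
*In particular, for fixed $\alpha>0$ and $b>1$,*
$$\lim_{m\to\infty}\frac1m\ln p\big(m,\lceil e^{\alpha m}\rceil,b\big)=\frac12\ln\min\big\{1,\ (b^2-1)(e^{2\alpha}-1)\big\}.$$

*Proof* The derivative of $\ln(W^{2/m}-1)$ with respect to $\ln W$ lies between $0$ and $2/m+1/\ln W$. So it suffices that the logarithms of the arguments of $\Psi$ in our bounds differ from $\ln(k/m)$ by $o(\min\{m,\ln(k/m)\})$. If $\ln(k/m)\le m/\ln m$, parts (i) of Theorems 1 and 2 give differences $O(\ln\ln(k/m))$. Otherwise, parts (ii) give differences $O(\ln m)$. Both are small enough. □

## 6 Discussion

Neither earlier method can reach the exponent in Corollary 2. By (5), summing the exact measures of the caps gives the exponent $\alpha+\frac12\ln(1-b^{-2})$. The volume method bounds the probability by $b^m\operatorname{vol}P/\omega_m$. By Proposition 3, there are dictionaries of size $O(mW\sqrt{\ln(eW)})$ for which this quantity is at least half of the second factor in (4). So even the exact maximal volume could give no exponent below $\ln b+\frac12\ln(1-e^{-2\alpha})$. These two exponents are negative in the same range, and there the true exponent is their sum.

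Some questions remain open. We have not determined the best constants in (3), and ours depend on $b_0$. The lower estimate in (3) says nothing when $\Lambda\le C$. For $k>me^{m/\ln m}$, the arguments of $\Psi$ in our two bounds differ by a factor of order $m^{3/2}$, so the exponential rate is known but the polynomial prefactor is not.

Our bounds use only the number of units in a dictionary and their norms. Theorem 2 shows that this information is essentially exhausted. Substantially stronger limitations for particular units, such as perceptrons or kernel units, must rely on their structure.
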